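# The architectural bias of recursive networks is not fractal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent networks with small weights typically map sequences to a Cantor set whose dimension tends to zero with the weights. Hammer, Tiňo, and Micheli showed that recursive networks (RecNNs), which process trees, share the Markovian bias of recurrent networks. We ask whether they also share its fractal geometry, and show that they do not. Consider any smooth contractive transition function with fan-out at least two and invertible partial Jacobians. The closure of its activations lies in a smooth manifold and contains an open piece of that manifold. Its dimension is therefore an integer, which for almost every RecNN equals the number of recursive neurons, however small the weights are. Moreover, the activations of infinite complete trees form only finitely many connected components, each locally connected. Consequently, on deep complete trees, a fixed recursive part supports exactly those Markovian models which factor through one definite tree automaton, whatever continuous output function is used.

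**Keywords:** Architectural Bias, Recursive Networks, Fractal Dimension, Generalized Iterated Function Systems

## 1. Introduction

Recurrent neural networks (RNNs) encode sequences in a vector space, and recursive neural networks (RecNNs) do the same for trees. With small weights, these encodings carry useful information before any training. For sequences, the reason is well understood. The network is an iterated function system [9], its behavior is that of a definite memory machine [5], and its activations form a fractal whose dimension reflects the complexity of the input [19].

Hammer, Tiňo, and Micheli [6] extended the Markovian characterization to trees. They also plotted the clusters formed by untrained RecNNs and raised the possibility of using such networks as feature extractors. Tree echo state networks [4] follow this principle. However, the simulation theorem of [6] builds a new recursive part for each memory length, and the geometry of the activations is examined only experimentally. This suggests two questions. *What is the dimension of the activations of a small weight RecNN? Do its clusters split into subclusters forever, as they do for sequences?*

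In fractal geometry, contractive transition functions for trees are called generalized iterated function systems [14]. Without smoothness their attractors are very diverse: every compact zero-dimensional metrizable space occurs [13]. An attractor which is connected is known to be locally connected [18].

The closest positive results concern sums. On the line, sufficiently many Cantor sets with dissection ratios bounded below add up to a set containing an interval [2]. Mantica and Peirone [12] showed that geometric series of such a set are finite unions of intervals. Feng and Wu [3] obtained interior points for sums of uniformly non-flat, self-conformal, and certain self-affine sets in higher dimension. Branching is also known to produce densities in linear stochastic recursions [11]. These results do not cover RecNNs, which combine subtrees nonlinearly and contract different directions at different rates.

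We answer both questions for all smooth contractions with invertible partial Jacobians. No conformality, separation, or genericity is assumed. The dimension is always an integer (Theorem 7), and the number of clusters is always finite (Theorem 14).

Section 2 recalls the case of sequences and introduces the models. Sections 3 and 4 prove the two theorems. Section 5 determines which Markovian models can be read from a fixed recursive part.

## 2. Tree-processing models

Fix a finite alphabet $\Sigma$, a fan-out $k$, a norm $|\cdot|$ on $\mathbb R^n$, and a bounded open convex set $U\subset\mathbb R^n$. Products carry the maximum of the norms of their factors. Matrices and derivatives carry the associated operator norms.

As in [6], $\Sigma_k^*$ denotes the finite labeled trees with fan-out $k$. A transition function $f$ consists of maps $f_a:\overline U^k\to U$, $a\in\Sigma$. Given an initial context $y\in U$, the induced function $\tilde f_y$ maps the empty tree to $y$ and satisfies
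$$\tilde f_y(a(t_1,\dots,t_k))=f_a(\tilde f_y(t_1),\dots,\tilde f_y(t_k)).$$
The truncation $T_L$ keeps the nodes of depth less than $L$. A function $\chi$ on trees is *Markovian* with memory length $L$ if $\chi=\chi\circ T_L$.

**Definition 1** *A transition function is a* regular contraction *if every $f_a$ is $C^\infty$ on a neighborhood of $\overline U^k$, has Lipschitz constant at most $\lambda\in(0,1)$ on $\overline U^k$, and has invertible partial Jacobians $D_1f_a,\dots,D_kf_a$ on $\overline U^k$.*

By compactness, there is then some $\nu\in(0,\lambda]$ such that $|D_if_a\,v|\ge\nu|v|$ everywhere.

First consider sequences, $k=1$. Covering the activations according to their truncations shows that their upper box dimension is at most $\log|\Sigma|/\log(1/\lambda)$; see [19] for finer estimates. Now take $f_a(u)=\tanh(b_a+wu)$ with distinct $b_a$ and sufficiently small $w\ne0$. These maps are injective and have disjoint images. If $y$ lies outside the images, the classes of sequences with different $L$-truncations are mapped to sets at positive distance, for every $L$. Thus one fixed neuron serves all definite memory machines, and only the output function has to change.

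**From now on, $k\ge2$ and $f$ is a regular contraction.** We identify nodes with words $p$ over $\{1,\dots,k\}$, of depth $|p|$. An *infinite tree* $t$ assigns a label to every word. Its activation
$$\tilde f(t)=\lim_{L\to\infty}\tilde f_y(T_Lt)$$
exists, is independent of $y$, and depends continuously on $t$, by the contraction estimate of [6, Lemma 4].

**Definition 2** *A nonempty compact set $K\subset U$ is* invariant *if $f_a(K^k)\subset K$ for all $a$. Denote by $A_y$ the closure of $\tilde f_y(\Sigma_k^*)$ and by $A_\infty$ the set of activations of infinite trees. The connected components of $A_\infty$ are called* clusters.

Both $A_y$ and $A_\infty$ are invariant, and $A_\infty$ is contained in every invariant set.

An *antichain* is a finite or infinite set $P$ of nodes, none of which is a prefix of another. For an infinite tree $t$, let $F_{t,P}:U^P\to U$ give the activation of the root when the activations at $P$ are clamped to the arguments. Formally, we cut the computation at depth $L$, insert $y$ at the nodes of that depth which are neither in nor below $P$, and let $L\to\infty$. The limit is uniform and independent of $y$.

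**Lemma 3** *Assume $t$ is an infinite tree and $P$ is an antichain.*

*(a) $F_{t,P}$ maps $K^P$ into $K$ for every invariant $K$. If the arguments change by at most $\delta$, and only at depth at least $L$, its value changes by at most $\lambda^L\delta$.*

*(b) Substitute for each argument a constant or one of finitely many variables. The resulting function is smooth. Its $r$-th derivative has norm at most $B_r$, where $B_r$ depends only on $f$ and $r$.*

*(c) The Jacobian $E$ with respect to the argument at $p$ satisfies $|Ev|\ge\nu^{|p|}|v|$.*

**Proof** Part (a) follows by choosing $y\in K$ and iterating the contraction inequality. Part (c) is the chain rule.

For (b), first consider finite computations. We can take $B_1=1$. If $F=f_a(F_1,\dots,F_k)$, the chain rule gives
$$\|D^rF\|\le\lambda\max_i\|D^rF_i\|+c_r,$$
where $c_r$ depends only on $f$ and $B_1,\dots,B_{r-1}$. Induction on the height gives $B_r=c_r/(1-\lambda)$. Smoothness and the bounds pass to the uniform limit by the Arzelà–Ascoli theorem. □

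## 3. Activations of small weight RecNNs have integer dimension

We first treat an arbitrary invariant set $K$ and specialize to networks afterwards. The idea is to build trees which multiply small differences of activations by a scalar. This removes the difficulty of unequal contraction rates.

Fix a label $a$. Let $t^*$ be the infinite tree labeled $a$ everywhere, and put $x^*=\tilde f(t^*)\in K$. Write $F_P=F_{t^*,P}$ and
$$J_i=D_if_a(x^*,\dots,x^*),\qquad J_p=J_{p_1}\cdots J_{p_{|p|}}.$$
For a finite antichain $P$, the derivative of $F_P$ at the constant argument $x^*$ is $(v_p)\mapsto\sum_pJ_pv_p$. Hence $\|\sum_p\pm J_p\|\le1$ for all signs. Applying this to each matrix entry shows that $\sum_{p\in P}\|J_p\|<\infty$ for every antichain.

If all arguments lie within distance $\epsilon$ of $x^*$, then
$$\Big|F_P(\mathbf x)-F_P(\mathbf x')-\sum_{p\in P}J_p(x_p-x'_p)\Big|\le B_2\,\epsilon\,\sup_p|x_p-x'_p|. \tag{1}$$
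This is the mean value inequality for finite $P$, and follows by a limit for infinite $P$.

Let $\mathcal A$ be the linear span of the matrices $J_p$, $p\in\{1,2\}^*$, including the identity $I$. Since these matrices are invertible, $J_p\mathcal A=\mathcal A$. In particular, $J_p^{-1}\in\mathcal A$. The next proof uses the rounding argument behind the Shapley–Folkman lemma [17].

**Lemma 4** *There are an antichain $P\subset\{1,2\}^*$ not containing the root, a matrix $R\in\mathcal A$, and $\theta\in(0,\lambda]$ with the following property. For every $X\in\mathcal A$ with $\|X\|\le\theta$, some subset $P_X\subset P$ satisfies*
$$\sum_{p\in P_X}J_p=R+X.$$

**Proof** Put $n'=\dim\mathcal A$. Because $J_{1^i2}\mathcal A=\mathcal A$, we can successively choose words $w_i$ beginning with $1^i2$ such that $J_{w_1},\dots,J_{w_{n'}}$ form a basis of $\mathcal A$. Let $\Gamma_L$ consist of the $2^L$ concatenations of $L$ blocks from $\{11,12\}$. Then
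$$P=\{q2w_i\mid q\in\Gamma_L,\ L\ge0,\ 1\le i\le n'\}$$
is an antichain. Define
$$Z_0=\sum_i[-1,1]J_{2w_i},\qquad Z(S)=\sum_{q\in S}J_qZ_0\quad(S\subset\Gamma_L).$$
The set $Z_0$ is a symmetric convex neighborhood of zero in $\mathcal A$. Choose $\kappa\ge1$ such that $Z_0\subset\kappa J_bZ_0$ for both blocks $b$.

For nonempty $S$, call $q\in S$ *exceptional* if $J_qZ_0\not\subset Z(S)/(n'\kappa)$. There are at most $n'^2\kappa$ exceptional elements. To see this, choose a basis of $\mathcal A$ in $Z(S)$ with maximal absolute determinant. By Cramer's rule, its coordinate functionals $\xi_j$ are bounded by $1$ on $Z(S)$. Thus $\sum_q\max_{J_qZ_0}|\xi_j|\le1$ for each $j$. The numbers $\epsilon_q=\sum_j\max_{J_qZ_0}|\xi_j|$ therefore have sum at most $n'$, and $J_qZ_0\subset\epsilon_qZ(S)$. This gives the bound.

Fix $L_0$ with $2^{L_0}>n'^2\kappa$, and take $L_1>L_0$. Put $S_{L_1}=\Gamma_{L_1}$. Obtain $S_L$ from the non-exceptional elements of $S_{L+1}$ by deleting their last block. Then $|S_L|\ge(|S_{L+1}|-n'^2\kappa)/2$. Hence, for $L_0\le L<L_1$,
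$$|S_L|\ge2^L-n'^2\kappa>0,\qquad J_qZ_0\subset Z(S_{L+1})/n'\quad(q\in S_L).$$

A point of $Z(S_L)$ is a combination of the matrices $J_{q2w_i}$, $q\in S_L$, with coefficients in $[-1,1]$. At a vertex of the polytope of such representations, all but at most $n'$ coefficients equal $\pm1$. Rounding the others to the nearest sign leaves an error in $Z(S_{L+1})$.

By iteration, every $Y\in Z(S_{L_0})$ is a signed sum over
$$P'=\{q2w_i\mid q\in S_L,\ L_0\le L<L_1,\ i\le n'\}$$
plus an error in $Z(\Gamma_{L_1})$. With $R'=\frac12\sum_{p\in P'}J_p$, the matrix $R'+Y/2$ is therefore a subsum up to half this error.

As $L_1\to\infty$, the errors tend uniformly to zero and $R'$ stays bounded. The set $Z(S_{L_0})$ contains one of the finitely many sets $J_qZ_0$, $q\in\Gamma_{L_0}$. It thus contains a ball about zero of some radius $2\theta\le2\lambda$ independent of $L_1$. The set of all subsums over $P$ is compact, so any limit point $R$ of $R'$ has the required property. □

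Let $s_X(x,x')$ be the value of $F_P$ with $x$ inserted at $P_X$ and $x'$ at $P\setminus P_X$. This function is $\lambda$-Lipschitz, has bounded derivatives of every order, maps $K^2$ into $K$, and satisfies $s_X(x^*,x^*)=x^*$. For $x,x'$ within distance $\epsilon$ of $x^*$, inequality (1) gives
$$|s_X(x,x')-s_0(x,x')-X(x-x')|\le B_2\,\epsilon\,|x-x'|. \tag{2}$$

We iterate the case $X=\theta I$, following the idea of Koenigs' linearization [8]. Define functions of $x\in U$ by $u_0=x$, $u'_0=x^*$, and
$$u_{m+1}=s_{\theta I}(u_m,u'_m),\qquad u'_{m+1}=s_0(u_m,u'_m).$$
They map $K$ into $K$, and their values lie within $O(\lambda^m)$ of $x^*$.

**Lemma 5** *There is a smooth map $\phi:U\to\mathbb R^n$ with $\phi(x^*)=0$ and $D\phi(x^*)=I$ such that, uniformly in $x$,*
$$u_m(x)-u'_m(x)=\theta^m\big(\phi(x)+O(\lambda^m)\big).$$

**Proof** The function $s_{\theta I}-s_0$ vanishes on the diagonal. It therefore equals $G(x,x')(x-x')$, where
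$$G(x,x')=\int_0^1D_1(s_{\theta I}-s_0)(x'+\tau(x-x'),x')\,d\tau.$$
The matrix function $G$ has bounded derivatives, and $G(x^*,x^*)=\theta I$ by (2). Thus
$$u_m-u'_m=\theta^mH_m(x)(x-x^*),\qquad H_0=I,\quad H_{m+1}=\theta^{-1}G(u_m,u'_m)H_m.$$

Let $\beta_{r,m}$ be the supremum norm of the $r$-th derivative of $(u_m,u'_m)$. We have $\beta_{1,m}\le\lambda^m$. By induction on $r$, the chain rule gives $\beta_{r,m+1}\le\lambda\beta_{r,m}+O(\lambda^{2m})$, and hence $\beta_{r,m}=O(\lambda^m)$.

Consequently $\theta^{-1}G(u_m,u'_m)-I$ is $O(\lambda^m)$ in every $C^r$ norm. The products $H_m$ converge at this rate to a smooth $H$ with $H(x^*)=I$. Take $\phi(x)=H(x)(x-x^*)$. □

Choose a closed ball $U^*\subset U$ about $x^*$ on which $\|D\phi-I\|\le1/2$. On its interior, $\phi$ is a diffeomorphism onto its image. Put
$$V=\operatorname{span}\phi(K\cap U^*),\qquad d=\dim V.$$
We will use the antichain of nodes $q_j=1^{j-1}2$, $j\ge1$.

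**Lemma 6** *There are $c,C>0$ and points $o_m\in K$ with $|o_m-x^*|\le C\lambda^m$ such that, for every $m$ and every $v\in V$ with $|v|\le c\theta^m$, some $w\in K$ satisfies*
$$|w-o_m-v|\le C(\theta\lambda)^m.$$

**Proof** For $d=0$, take $w=o_m=x^*$. Otherwise choose $x^1,\dots,x^d\in K\cap U^*$ such that the $\phi(x^i)$ form a basis of $V$. For $\tau$ in a small fixed neighborhood of zero in $\mathbb R^d$, the matrices $X_i=\tau_iJ_{q_i}^{-1}\in\mathcal A$ have norm at most $\theta$.

Let $w_m(\tau)\in K$ be the value of $F_{\{q_1,\dots,q_d\}}$ with $s_{X_i}(u_m(x^i),u'_m(x^i))$ inserted at $q_i$. All these arguments lie within $O(\lambda^m)$ of $x^*$. By (2) and Lemma 5, the $i$-th argument differs from its value at $\tau=0$ by
$$\theta^m\big(\tau_iJ_{q_i}^{-1}\phi(x^i)+O(\lambda^m)\big).$$
Inequality (1) now yields, uniformly in $\tau$,
$$w_m(\tau)-w_m(0)=\theta^m\sum_i\tau_i\phi(x^i)+O((\theta\lambda)^m).$$
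Take $o_m=w_m(0)$. □

Successive corrections in disjoint subtrees turn these approximations into exact solutions.

**Theorem 7** *Assume $k\ge2$, $f$ is a regular contraction, and $K$ is invariant. Then there is a smooth embedded submanifold $M$, closed in $U$, such that $K\subset M$ and $K$ has nonempty interior in $M$. Its dimension is $d=\dim V$.*

**Proof** Put $\gamma(x)=f_a(x,x^*,\dots,x^*)$, and choose $l$ such that $\gamma^l(U)$ lies in the interior of $U^*$. Since $\phi\circ\gamma^l$ is a local diffeomorphism,
$$M=\{x\in U\mid\phi(\gamma^l(x))\in V\}$$
is an embedded $d$-dimensional submanifold, closed in $U$. It contains $K$. It remains to find a smooth $d$-dimensional disc in $K$, and we may assume $d\ge1$.

Set $m_j=m_0+j^2$, with $m_0$ large. Then the points supplied by Lemma 6 for these indices lie in $U^*$. Consider
$$\Phi=\phi\circ F_{\{q_1,q_2,\dots\}}.$$
It maps arguments in $K\cap U^*$ to $V$. Start with the arguments $o_{m_1},o_{m_2},\dots$, and put
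$$\epsilon_j=c\,\nu^j\theta^{m_j}/4.$$
Fix any target in $V$ within distance $\epsilon_1$ of the initial value of $\Phi$. In step $j$ we change only the $j$-th argument, and reduce the error from at most $\epsilon_j$ to at most $\epsilon_{j+1}$.

Let $\Phi_j$ be $\Phi$ as a function of this argument, with the others at their current values. Write $m=m_j$ and $E=D\Phi_j(o_m)$. By Lemma 3, the first two derivatives of $\Phi_j$ are uniformly bounded on $U^*$, and $|Ev|\ge\nu^j|v|/2$. For $v,w$ as in Lemma 6, Taylor's formula and $\theta\le\lambda$ give
$$|\Phi_j(w)-\Phi_j(o_m)-Ev|\le C_1(\theta\lambda)^m.$$
Fix a linear projection $\pi$ onto $V$. Both values of $\Phi_j$ lie in $V$, so
$$|Ev-\pi Ev|\le C_2(\theta\lambda)^m\qquad(v\in V,\ |v|\le c\theta^m).$$
The constants are independent of $j$, $m_0$, and the target. We can thus choose $m_0$ so large that, for all $j$,
$$C_2\lambda^{m_j}/c\le\nu^j/4,\qquad (C_1+C_2)(\theta\lambda)^{m_j}\le\epsilon_{j+1}.$$
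The second condition is achievable because $m_{j+1}-m_j=2j+1$, whereas $\lambda^{m_j}=\lambda^{m_0+j^2}$.

The first condition gives $|\pi Ev|\ge\nu^j|v|/4$ on $V$. The current error, target minus value, therefore equals $\pi Ev$ for some $v\in V$ with $|v|\le c\theta^m$. Replace $o_m$ by the corresponding $w$. By the second condition, the new error is at most $\epsilon_{j+1}$.

The root activations converge to a point of $K$ in the interior of $U^*$, and $\phi$ maps this point to the target. Hence $\phi(K\cap\operatorname{int}U^*)$ contains an open ball of $V$. Its inverse image in $U^*$ is the required disc. □

**Corollary 8** *The Hausdorff, box, and topological dimensions of an invariant set all equal the integer $d$, and its $d$-dimensional Hausdorff measure is positive and finite. This applies to $A_y$ and to $A_\infty$. Moreover, $A_\infty$ is the closure of its interior in the associated manifold.*

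**Proof** The first assertions hold for every compact subset of a $d$-dimensional smooth submanifold with nonempty relative interior.

For the last, let $\Delta\subset A_\infty$ be a nonempty open subset of $M$. For every infinite tree $t$ and node $p$, the local diffeomorphism $F_{t,\{p\}}$ maps $\Delta$ into $A_\infty\subset M$. Its image is therefore open in $M$, and lies within $\lambda^{|p|}\operatorname{diam}U$ of $\tilde f(t)$. □

We now turn to networks. With labels encoded as in [6], the input weights and the bias combine into one vector $b_a$ for each label.

**Definition 9** *Assume $\sigma$ is smooth and bounded with bounded positive derivative, as are the logistic function and $\tanh$. The transition function of a* small weight RecNN *is*
$$f_a(u_1,\dots,u_k)=\boldsymbol\sigma(b_a+W^1u_1+\dots+W^ku_k),\qquad kn\,\sup\sigma'\,\max_{ijl}|W^i_{jl}|<1,$$
*where $\boldsymbol\sigma$ acts componentwise.*

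Take the maximum norm and a sufficiently large cube $U$. This function is a regular contraction whenever all $W^i$ are invertible.

**Corollary 10** *Assume $k\ge2$ and $|\Sigma|\ge2$. For Lebesgue almost every small weight RecNN, $A_\infty$, and hence every $A_y$, has nonempty interior in $\mathbb R^n$.*

**Proof** We may assume that the $W^i$ are invertible and the $b_a$ are distinct. Take $K=A_\infty$. For $x\in K\cap U^*$ and $i=1,2$, Lemma 5 gives
$$\theta^{-m}\big(\phi(F_{\{i\}}(u_m(x)))-\phi(F_{\{i\}}(u'_m(x)))\big)\longrightarrow J_i\phi(x).$$
The left side eventually lies in $V$. Thus $V$ is invariant under $\mathcal A$.

For $a'\ne a$, the point $x=f_{a'}(x^*,\dots,x^*)$ differs from $x^*$. Since $\gamma$ is injective, $\gamma^l(x)$ is a point of $K\cap U^*$ other than $x^*$. Hence $V\ne0$, and $V=\mathbb R^n$ whenever $\mathcal A$ is the full matrix algebra.

Write $x^*=\boldsymbol\sigma(\zeta)$, so that $J_i=\operatorname{diag}(\sigma'(\zeta))W^i$. For fixed $\zeta$, the weights $W$ for which $J_1,J_2$ fail to generate the full algebra form a proper algebraic set. The exceptional pairs $(\zeta,W)$ thus form a null set. So does their image under the smooth map
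$$(\zeta,W)\mapsto\Big(\zeta-\sum_iW^i\boldsymbol\sigma(\zeta),\,W\Big)=(b_a,W).\qquad\square$$

## 4. Small weight RecNNs form finitely many clusters

A set with dense interior can still have infinitely many components. To exclude this, we show that small movements at many nodes can compensate for a large movement at one node of the same depth.

We begin with polynomials. The proof combines two familiar ideas: a bounded polynomial of low degree has limited total sensitivity to its variables (compare [16]), and a maximal determinant selects good coordinates (compare [15]).

**Lemma 11** *For all $n,m\ge1$ there is a constant $C$ with the following property. Assume $\Lambda\ge1$, $N\ge C\Lambda^{nm}$, and $G:\mathbb R^N\to\mathbb R^n$ is a polynomial of degree at most $m$. Put $Q=[-1,1]^N$. Then there are $y\in Q$ and a coordinate vector $e_i$ such that*
$$G(y+xe_i)\in G(Q)\qquad\text{for all }|x|\le\Lambda.$$

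**Proof** Implicit constants depend only on $n$ and $m$. We need two facts about a real polynomial $R$ of degree at most $nm$ with $|R|\le1$ on $Q/2$.

*(i) On $(n+2)Q$, both $R$ and its derivatives in directions from $Q$ are $O(1)$. Also, $R=O(1)$ on the complex unit polydisc.* Restrict $R$ to the span of a point and a direction, or of the real and imaginary parts of a point. Then use equivalence of norms on polynomials of bounded degree in two variables.

*(ii) If $c_{ij}$ is the coefficient of $z_i^j$ in $R(z)$, then $\sum_i\sum_{j\ge1}|c_{ij}|=O(1)$.* By (i) and Cauchy's formula, the homogeneous part of degree $j$ is $O(1)$ on the polydisc. Multiply the variables by independent $j$-th roots of unity and average. Only $\sum_ic_{ij}z_i^j$ remains. A suitable choice of phases proves the claim.

Let $r$ be the maximal rank of $DG$. We may assume $r\ge1$. Define
$$\omega(y;u^1,\dots,u^r)=DG(y)u^1\wedge\dots\wedge DG(y)u^r.$$
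Choose $y\in Q/2$ and $u^1,\dots,u^r\in Q$ maximizing its Euclidean norm. The maximum is positive, and we rescale $G$ to make it $1$. For $s\in[-1,1]^r$, put $y(s)=y+\sum_ls_lu^l$ and
$$\begin{aligned}
a_i(s,x)&=\omega(y(s)+xe_i;u^1,\dots,u^r)-\omega(y(s);u^1,\dots,u^r),\\
b_{il}(s,x)&=\omega(y(s)+xe_i;u^1,\dots,u^{l-1},e_i,u^{l+1},\dots,u^r).
\end{aligned}$$

For fixed $s$, consider the polynomials
$$z\mapsto\omega(y(s)+z;u^1,\dots,u^r),\qquad z\mapsto\omega(y(s)+z;u^1,\dots,u^{l-1},z,u^{l+1},\dots,u^r).$$
Their degrees are at most $r(m-1)+1\le nm$, and they are $O(1)$ on $Q$ by maximality and (i). At $z=xe_i$, their nonconstant parts are $a_i(s,x)$ and $x\,b_{il}(s,x)$. By (ii), the absolute values of the coefficients of all $a_i(s,\cdot)$ and $b_{il}(s,\cdot)$ have total sum $O(1)$.

Integrate this sum over $s$, and choose an index $i$ whose contribution is $O(1/N)$. That contribution is a norm on tuples of polynomials of bounded degree in $r+1$ variables. Equivalence of norms therefore gives
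$$|a_i(s,x)|,\ |b_{il}(s,x)|=O(\Lambda^{r(m-1)}/N)=O(1/(C\Lambda))$$
for $s\in[-1,1]^r$ and $|x|\le\Lambda$.

By (i), there is $\eta\in(0,1/(2n)]$, depending only on $n,m$, such that $|\omega(y(s);u^1,\dots,u^r)|\ge1/2$ for $|s|_\infty\le\eta$. For these $s$ we also have $y(s)\in Q$. If $C$ is large, the norm of this wedge product is at least $1/4$ at every $y(s)+xe_i$ with $|x|\le\Lambda$. Since $r$ is the maximal rank, at these points
$$DG\,e_i=\sum_lc_l(s,x)\,DG\,u^l.$$
The coefficients are smooth, and $|c_l|\le4|b_{il}|<\eta/\Lambda$ for large $C$.

Given $|x_0|\le\Lambda$, solve $ds_l/dx=-c_l(s,x)$ from $s(x_0)=0$ to $x=0$. The solution stays in $|s|_\infty<\eta$, and $G(y(s(x))+xe_i)$ is constant along it. Hence $G(y+x_0e_i)=G(y(s(0)))\in G(Q)$. □

For the rest of this section, $K=A_\infty$ and $M$ is the manifold of Theorem 7. If $\dim M=0$, then $K$ is finite, so assume $\dim M\ge1$. Write $x\sim x'$ if $x,x'\in K$ lie in the same cluster. Products and continuous images of connected sets are connected. Thus $F_{t,P}$ respects $\sim$ for every finite $P$.

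By the tubular neighborhood theorem, there is a smooth retraction $\Pi$ into $M$, defined on the $r_0$-neighborhood of $K$ for some $r_0>0$, with bounded derivatives of every order. Let $B\ge1$ bound $\|D\Pi\|$. Applying $\Pi$ to a segment shows:

(∗) If $x\in K$, $x'\in M$, and $|x-x'|<r_0$, then a path in $M$ joins $x$ to $x'$ and stays within $B|x-x'|$ of $x$.

Call $x\in K$ *$r$-interior* if all points of $M$ at distance at most $r$ from $x$ belong to $K$.

**Lemma 12** *There are $r_1\in(0,r_0)$ and $\mu\in(0,\lambda)$ with the following property. Assume $x_1,\dots,x_k\in K$ and some $x_i$ is $r$-interior, where $0<r\le r_1$. Then $f_a(x_1,\dots,x_k)$ is $\mu r$-interior for every $a$.*

**Proof** Let $g$ be $f_a$ as a function of its $i$-th argument. For a sufficiently small uniform $r_1$, the closed $r_1$-ball about $x_i$ lies in $U$, and $|g(x)-g(x_i)|\ge\nu|x-x_i|/2$ on that ball.

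The set $O=g(\{x\in M:|x-x_i|<r\})$ lies in $K$. It is open in $M$ because $g$ is a local diffeomorphism. By compactness, every boundary point of $O$ in $M$ is the image of a point with $|x-x_i|=r$. It thus has distance at least $\nu r/2$ from $g(x_i)$. By (∗), we can take $\mu=\nu/(4B)$. □

By Theorem 7, there is a $\rho$-interior point $z$ for some $\rho\in(0,r_1]$. Fix an infinite tree with activation $z$. Let $t^p$ result from $t$ by substituting this tree at the node $p$. Denote by $x_u(t)$ the activation of the subtree of $t$ at $u$.

**Lemma 13** *There are $L_0$ and positive numbers $\eta_L$ with $\sum_{L\ge L_0}\eta_L<1$ such that the following holds for $L\ge L_0$. Assume $t$ is an infinite tree, $S$ is a set of more than $\eta_Lk^L$ nodes of depth $L$, and $x_p(t)$ is $\mu\rho$-interior for all $p\in S$. Then $\tilde f(t^p)\sim\tilde f(t)$ for some $p\in S$.*

**Proof** Choose a positive integer $\beta$ with $\lambda^\beta\le\mu$. Put $\tau=k^{1/(8n\beta)}$, and choose a positive integer $\ell$ with $\mu^2\tau^\ell\ge\lambda$. These constants do not depend on $L$. For $0\le j\le\ell$, define
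$$h=\lfloor L/2^\ell\rfloor,\quad h_j=2^jh,\quad\delta=\lambda^h,\quad\alpha_j=\min\{\delta,\mu^{2h}\tau^{jh}\},\quad\eta_L=\ell k^{-h/2}.$$
The $\eta_L$ are summable. Also, $\alpha_0=\mu^{2h}$, $\alpha_\ell=\delta$, and $\alpha_j\le\tau^h\alpha_{j-1}$ for $j\ge1$. All requirements below that $h$ be large are independent of $t$ and $S$, and are met by enlarging $L_0$.

A *$j$-bridge* at a node $u$ of depth $L-h_j$ consists of a descendant $p\in S$ of $u$ and a smooth curve $\psi:[0,\delta]\to M$ with
$$\psi(0)\sim x_u(t),\qquad\psi(\delta)\sim x_u(t^p),\qquad\psi([0,\alpha_j])\subset K.$$
We construct bridges by induction on $j$. The $r$-th derivative of every constructed $j$-bridge will be bounded by a constant depending only on $f$, $j$, and $r$.

*Start.* Let $u$ be the ancestor of some $p\in S$ at depth $L-h$. By Lemma 12, $x=x_u(t)$ is $\mu^{h+1}\rho$-interior. The point $x'=x_u(t^p)$ satisfies $|x'-x|\le\delta\operatorname{diam}U$. Put
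$$\psi(s)=\Pi\big(x+s(x'-x)/\delta\big).$$
For large $h$, this curve is defined and has uniformly bounded derivatives. On $[0,\alpha_0]$ it stays within $B\mu^{2h}\operatorname{diam}U\le\mu^{h+1}\rho$ of $x$. It is therefore a $0$-bridge.

*Step.* Let $u$ have depth $L-h_j$. It has $k^{h_{j-1}}$ descendants of depth $L-h_{j-1}$. Assume that we have constructed $(j-1)$-bridges at $k^{h_{j-1}/2}$ or more of them. Call these nodes $u_0,\dots,u_N$ and their curves $\psi_0,\dots,\psi_N$.

Let $F$ give the activation at $u$ when $u_1,\dots,u_N$ are clamped and the rest of $t$ is unchanged. Define
$$\Psi(s_1,\dots,s_N)=\Pi\big(F(\psi_1(s_1),\dots,\psi_N(s_N))\big),\qquad s\in[0,\delta]^N.$$
The argument of $\Pi$ lies within $O(\delta)$ of its value at $s=0$, which is in $K$. Thus $\Psi$ is defined for large $h$. By Lemma 3(b), its derivatives are bounded independently of $N$ and $h$, with respect to the maximum norm on $\mathbb R^N$.

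On the cube $Q'=[0,\alpha_{j-1}]^N$, all clamped values belong to $K$, so $\Pi$ has no effect. The unchanged subtree at $u_0$ contains a node of $S$. Lemma 12 therefore shows that
$$\text{every point of }\Psi(Q')\text{ is }\mu^{h_j+1}\rho\text{-interior}. \tag{3}$$

Let $G$ be the Taylor polynomial of $\Psi$ at zero of degree $m=2^j\beta$. Since $\delta^m\le\mu^{h_j}$, for large $h$ we have on $[0,\delta]^N$
$$|\Psi-G|=O(\delta^{m+1})\le\tfrac12\mu^{h_j+1}\rho. \tag{4}$$
Moreover,
$$N\ge k^{h_j/4}-1,\qquad(\tau^h)^{nm}=k^{h_j/8}.$$
As $m\le2^\ell\beta$ is bounded, Lemma 11 applies for large $h$ with $\Lambda=2\tau^h$, after rescaling $Q'$ to $[-1,1]^N$. We obtain $s^*\in Q'$ and an index $i$ with the following property: if the $i$-th coordinate of $s^*$ is replaced by any number in $[0,\tau^h\alpha_{j-1}]$, the value of $G$ remains in $G(Q')$. Put
$$\psi(s)=\Psi(s^*_1,\dots,s^*_{i-1},s,s^*_{i+1},\dots,s^*_N).$$

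For $s\le\alpha_j$, two applications of (4) show that $\psi(s)$ lies within $\mu^{h_j+1}\rho$ of a point of $\Psi(Q')$. Since $\psi(s)\in M$, statement (3) gives $\psi(s)\in K$.

At $s=0$ and $s=\delta$, all clamped values again belong to $K$. For $l\ne i$, we have $\psi_l(s_l^*)\sim\psi_l(0)\sim x_{u_l}(t)$. Since $F$ respects $\sim$, it follows that $\psi(0)\sim x_u(t)$ and $\psi(\delta)\sim x_u(t^p)$, where $p$ belongs to the bridge at $u_i$. Thus $\psi$ is a $j$-bridge, and it inherits the derivative bounds of $\Psi$.

*Counting.* The proportion of nodes of depth $L-h_0$ with a $0$-bridge exceeds $\eta_L$. In step $j$, the proportion of nodes with a bridge decreases by at most $k^{-h_{j-1}/2}\le k^{-h/2}$. Hence some node $u$ receives an $\ell$-bridge. This curve lies entirely in $K$. It follows that $x_u(t)\sim x_u(t^p)$, and therefore $\tilde f(t)\sim\tilde f(t^p)$. □

The lemma lets us move interior activations toward the root without changing the cluster.

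**Theorem 14** *Assume $k\ge2$ and $f$ is a regular contraction. Then $A_\infty$ has finitely many connected components, and each is locally connected. In particular, this holds for every small weight RecNN with invertible recursive weight matrices.*

**Proof** Let $\pi_L(t)$ be the proportion of nodes of depth $L$ whose activation is $\rho$-interior. We claim that, for every $t$ and $L\ge L_0$, there is a tree $t'$ with
$$\tilde f(t')\sim\tilde f(t),\qquad\pi_L(t')\ge\pi_{L+1}(t)-\eta_L. \tag{5}$$
Let $S$ consist of the parents of the nodes counted by $\pi_{L+1}(t)$. Then $|S|\ge\pi_{L+1}(t)k^L$, and their activations are $\mu\rho$-interior. While $|S|>\eta_Lk^L$, apply Lemma 13, replace $t$ by $t^p$, and remove $p$ from $S$. Each replacement makes one activation of depth $L$ equal to $z$ and leaves the others at that depth unchanged. This proves (5).

Now take any infinite tree and any $L>L_0$. Replace all subtrees at depth $L$ by the tree with activation $z$. The root activation moves by at most $\lambda^L\operatorname{diam}U$, and $\pi_L$ becomes $1$. Apply (5) at depths $L-1,\dots,L_0$. Without changing the cluster, we reach a tree with $\pi_{L_0}>0$. Its root activation is $\rho'$-interior, where $\rho'=\mu^{L_0}\rho$ is independent of $L$.

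Thus the union of the clusters containing a $\rho'$-interior point is dense in $K$. By (∗), such points in different clusters have distance at least $\rho'/B$. There are consequently only finitely many of these clusters. Their union is closed, so it equals $K$.

For local connectedness we argue as Strobin and Swaczyna [18] do for connected attractors. Fix a labeling of the top $L$ levels and a cluster for every node of depth $L$. The resulting root activations form a connected set of diameter at most $\lambda^L\operatorname{diam}U$. Each cluster is a finite union of such sets. By Sierpiński's criterion [10, §50], a compact connected metric space is locally connected if, for every $\epsilon>0$, it is a finite union of connected sets of diameter less than $\epsilon$. □

## 5. A fixed recursive part implements one definite tree automaton

Each $f_a$ maps a product of clusters into a cluster. By Theorem 14, the clusters are therefore the states of a finite bottom-up tree automaton.

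Choose $L^*$ such that $\lambda^{L^*}\operatorname{diam}U$ is smaller than the distance between any two different clusters. Then the cluster of $\tilde f(t)$ depends only on $T_{L^*}t$, so the automaton is definite. Call a finite tree *$L$-complete* if it contains all nodes of depth less than $L$. For an $L^*$-complete tree $t$, let $\operatorname{cl}(t)$ be the common cluster of the infinite extensions of $T_{L^*}t$.

**Theorem 15** *Assume $k\ge2$, $f$ is a regular contraction, $y\in U$, and $\chi:\Sigma_k^*\to\mathbb R^m$ is Markovian with memory length $L\ge L^*$. The following are equivalent:*

*(i) For every $\epsilon>0$, there are a continuous $g:U\to\mathbb R^m$ and a depth $L'$ such that $|g\circ\tilde f_y(t)-\chi(t)|\le\epsilon$ for all $L'$-complete trees $t$.*

*(ii) On $L$-complete trees, $\chi(t)$ depends only on $\operatorname{cl}(t)$.*

**Proof** Assume (i). The function $\chi$ has finitely many values. Choose $\epsilon$ such that the closed $\epsilon$-balls about them are disjoint. Passing to the limit gives
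$$|g(\tilde f(t))-\chi(T_Lt)|\le\epsilon$$
for every infinite tree. The image of a cluster under $g$ is connected, so it lies in one ball. This proves (ii).

Conversely, choose a continuous $g$ which takes the prescribed constant value on a neighborhood of each cluster. For large $L'$, every $L'$-complete tree has its activation in the neighborhood of its cluster. □

The requirement $L\ge L^*$ is no restriction, since a memory length can always be increased. In (i), one may take $g$ to be a sigmoidal network with one hidden layer, because such networks approximate continuous functions uniformly on compact sets [7].

**Corollary 16** *Assume in addition that $|\Sigma|\ge2$. For a label $a$ and a node $p$ of depth at least $L^*$, let $\chi(t)\in\{0,1\}$ indicate whether $p$ carries $a$. No continuous $g$ satisfies*
$$\sup_{t\in\Sigma_k^*}|g\circ\tilde f_y(t)-\chi(t)|<1/2.$$

**Proof** The preceding argument would make $\chi$ constant on clusters. But two infinite trees differing only at $p$ have the same cluster. □

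The depth $L^*$ depends on the weights, and it can grow as they shrink. Consider $\Sigma=\{0,1\}$ and
$$f_a(u_1,u_2)=a+w(u_1+u_2),\qquad0<w<1/2.$$
An infinite tree with $m_L$ ones at depth $L$ has activation $\sum_Lm_Lw^L$. All deeper levels together contribute at most $(2w)^{L+1}/(1-2w)$. This is less than $w^L$ exactly when $2^{L+1}w<1-2w$. The cluster therefore determines the counts $m_L$ on the first $\log_2(1/w)+O(1)$ levels. At every later level, each term is at most the sum of the subsequent terms. By Kakeya's classical observation on subsums (see [1]), these later levels fill an interval.

## 6. Conclusions

Small weights make both RNNs and RecNNs Markovian, but the two kinds of network organize their activations differently. Sequences can be stored in a Cantor set of arbitrarily small dimension, from which every finite amount of history can be recovered continuously. For trees, a regular contraction produces sets of integer dimension and finitely many clusters. For complete trees of unbounded height, these clusters determine exactly which Markovian models can be approximated by adapting the output function alone.

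Invertibility cannot simply be omitted: with $W^2=\dots=W^k=0$, a RecNN reads one branch and behaves as an RNN. The assumption holds with probability one when the weights are drawn from a density, as in the experiments of [6].

Our results concern arbitrarily deep trees. The interior may appear only at very fine scales, and we have not obtained sharp bounds on $L^*$ or on the number of clusters. Such bounds would show at which heights the effect becomes visible in finite data.
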